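\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{enumitem}
\setlist{nosep,leftmargin=3em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Clip}{Clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}.}
\newcommand{\subhead}[1]{\medskip\noindent\textit{#1}.}

\begin{document}
\title{The price of cyclic traversal in private nonconvex training:\\
tight trade-offs between passes, memory, and shuffling}
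\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differentially private stochastic gradient descent (DP-SGD) owes its best guarantees to randomly sampled batches, but large datasets are usually read in a fixed cyclic order through a small buffer. Proposed substitutes for sampling include hiding all but the last iterate, correlating the noise, and shuffling once. Known negative results concern particular substitutes, and leave open whether some other algorithm makes sampling unnecessary.

We show that for smooth nonconvex losses no algorithm does, and we determine the price up to logarithmic factors. We construct problems with $k$ records and $\ell$ batches per pass that nonprivate SGD solves in one pass and sampled DP-SGD solves in $\ell$ epochs. They can be solved privately with $E$ epochs, a buffer of $\beta$ batches, and a read order of entropy $H$ exactly when
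\[
E\cdot\beta^2\cdot(1+H/k)\gtrsim\ell^2 .
\]
Thus cyclic traversal with a small buffer squares the number of epochs. The lower bound holds for every first-order algorithm making polynomially many queries, even if it has unlimited secret working memory and only its final output is private. The upper bound is attained by DP-SGD with a nested sampler that is private for arbitrary losses. The same trade-off gives the minimax number of adaptive gradient queries that can be answered privately in high dimension.
\end{abstract}

\section{Introduction}

Differential privacy (DP) limits how much the output of an algorithm can depend on one record \cite{DR14}. In machine learning it is usually obtained with DP-SGD \cite{BST14,Abadi16}, which clips per-example gradients, averages them over a batch, and adds Gaussian noise. If every batch is a fresh secret sample, then $E$ epochs of $\ell$ batches each have a R\'enyi privacy cost proportional to $E/\ell$. If the batches come in a fixed cyclic order, the standard analysis gives a cost proportional to $E$.

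Kong and Ribero \cite{KR24} stress that the second case is the common one. Sampling needs random access to the data, while a cyclic scan keeps only a small block in memory. They try to recover the lost factor of $\ell$ by releasing only the last iterate. Their bound does so for convex losses without clipping, and it weakens as the losses become less convex. DP-FTRL \cite{FTRL21} pursues the same goal with correlated noise. Behind both works is a question that is not tied to any one algorithm: \emph{can private training with sequential access and a small buffer be as efficient as private training with random sampling?}

For general smooth losses we answer no. Our results:
\begin{itemize}
\item[(i)] give a lower bound for all private first-order algorithms, whether or not they clip, add noise, or hide their iterates;
\item[(ii)] account jointly for the number of passes, the buffer size, and the randomness of the read order, and so cover shuffle buffers, persistent shuffling, and random seeks;
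\item[(iii)] are tight up to logarithmic factors in all three resources, and the optimum is reached by changing only the sampler of DP-SGD.
\end{itemize}

\subsection{Background}

This subsection fixes the optimization problem, the model of data access, and the algorithm used in the upper bounds.

\head{Problem of interest}
As in \cite{KR24}, a dataset is a list of $k$ differentiable losses, called \emph{records}, and the goal is
\begin{equation}\label{eq:prb}
\min_{x\in\R^n}\Big\{\phi(x):=\frac1k\sum_{i=1}^kf_i(x)+h(x)\Big\},
\end{equation}
where $h$ is public, proper, closed, and convex. Our privacy guarantee allows any such $h$. Our lower bound holds already for $h=0$.

\head{Common terminology}
An algorithm has a \emph{buffer} of records, which is initially empty. When it \emph{reads} a record, it may discard the record or put it in the buffer, and it may evict records at any time. A \emph{query} $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$, and is allowed only while record $i$ is in the buffer. The algorithm has \emph{resources} $(N,S,H,Q)$ if:
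\begin{itemize}
\item it makes at most $N$ reads and $Q$ queries;
\item its buffer never holds more than $S$ records;
\item the sequence of indices it reads is a prefix of a member of a fixed set $\Pi\subseteq[k]^N$ with $|\Pi|\le e^H$.
\end{itemize}
Here $N,S,Q\ge1$ and $H\ge0$. We call $N/k$ the number of \emph{epochs} and $H$ the \emph{order entropy}. Cyclic traversal has $H=0$. Reshuffling before $R$ designated passes has $H\le Rk\log k$. A scan with $J\ge1$ jumps has $H=O(J\log(Nk))$.

Nothing else is restricted. The algorithm may remember all answers, compute for as long as it likes, and use unlimited secret randomness. Its read order within $\Pi$, its reading speed, and its buffer contents may all be secret and adaptive.

\head{Common notation}
We write $[k]=\{1,\dots,k\}$, $\Clip_C$ for projection onto the Euclidean ball of radius $C$, and $\prox$ for the proximal operator. The letter $c$ denotes a positive universal constant that may change between occurrences. A random variable $G$ is \emph{$v$-subgaussian} if $\Ex e^{aG}\le e^{a^2v/2}$ for all real $a$. Mutual information is denoted by $I(\cdot\,;\cdot)$, logarithms are natural, and $\sign(0)=1$.

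An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(f)\in A]\le e^\eps\Pr[\mathcal A(f')\in A]+\delta$ for all events $A$ and all datasets $f,f'$ that differ in one position.

\head{DP-SGD variant}
Algorithm~\ref{alg} is proximal DP-SGD with a nested sampler. It scans a \emph{window} of $w$ records, keeps a secret \emph{load} of $s$ of them, and draws its next $r$ batches from that load. We use two schedules, each with $p$ windows that are visited $K$ times. The \emph{cyclic schedule} takes $p=\lfloor k/w\rfloor$ consecutive blocks of the dataset and visits them in order in each of $K$ passes. The \emph{random schedule} draws $p$ independent uniform $w$-subsets of $[k]$ and visits each one $K$ times in a row. The algorithm of \cite{KR24} is the cyclic schedule with $w=s=b$ and $r=1$.

\DontPrintSemicolon
\begin{algorithm2e}[ht]
\caption{Buffered DP-SGD}\label{alg}
\KwIn{$\{f_i\}_{i=1}^k$, $h$, $X_0$, independent $\xi_t\sim\mathcal N(0,\sigma^2I)$, a schedule of windows;}
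\KwData{sizes $b\le s\le w$, steps per load $r$, stepsize $\lambda$, clipping norm $C$, step count $T$;}
\For{$t=1,\dots,T$}{
\If{$r$ divides $t-1$}{scan the next window and keep a uniform $s$-subset $\mathcal L$ of it\;}
$B_t\gets$ a uniform $b$-subset of $\mathcal L$\;
$g_t\gets\frac1b\sum_{i\in B_t}\Clip_C(\nabla f_i(X_{t-1}))$\;
$X_t\gets\prox_{\lambda h}(X_{t-1}-\lambda g_t+\xi_t)$\;
}
\KwRet{$X_T$}
\end{algorithm2e}

\subsection{Outline of approach}

The usual tool for lower bounds under approximate DP is fingerprinting \cite{BUV14,DSSUV15}. An accurate estimate of a $d$-dimensional mean must have total correlation of order $d$ with the records, and privacy limits the share that each record can carry. This bounds the number of records. It says nothing about passes, since any fixed list of means can be accumulated in one pass. Chaining the means in a fixed sequence is not enough either, because an algorithm with hidden state can follow the chain nonprivately and then estimate every link again from the whole dataset.

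\head{Our approach}
The argument has three parts.

\subhead{A tree of means}
We put an independent mean at every node of a tree of depth $T$, and index the children of a node by the possible estimates of its mean. A solution is a path on which the estimates are good. Changing an estimate replaces all later means by fresh ones. So the algorithm must commit to each estimate before it can learn about the next mean, even if it publishes nothing until the end. Each estimate can then be correlated only with records that were accessible between two consecutive commitments.

We cut the path into groups of $D$ stages. A record that is already buffered when a group starts can carry correlation about $\sqrt{dD}$ in that group, however secretly it was chosen. These records supply $(T/D)S\sqrt{dD}$ in total, which is less than half of the required $Td$ once $D\approx1+S^2/d$. Newly read records must supply the rest. An information bound limits their total to about $\sqrt{dDN(k\eps^2+H)}$.

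\subhead{Smooth losses for the tree}
We encode the tree in smooth losses that ordinary DP-SGD minimizes. Each estimate is written into its own block of coordinates. The difficulty is that all $T$ blocks receive noise at every step, while the gradient is clipped. We center a block that is due in $a$ steps, and protect a block written $a$ steps ago, with a force of order $a^{-1/2}$ per coordinate. The squared gradient norm is then only $O(d\log T)$.

\subhead{Nested sampling}
The lower bound suggests using each buffered record until it has spent a constant privacy budget, and then amplifying the guarantee of the whole load. Algorithm~\ref{alg} does this.

\subsection{Related work}

\head{Last-iterate analyses}
Privacy amplification by iteration is due to Feldman et al.~\cite{FMTT18}. It was sharpened for convex losses in \cite{AT22,BSA24} and extended beyond convexity in \cite{KR24,CL24}. The R\'enyi bound of \cite{KR24} is proportional to $1+E\theta$, where $\theta=1/\ell$ for unclipped convex losses and $\theta\ge1/2$ with clipping. The constructions in \cite{Ann24,CBP24,LIA24} show that the last iterate of DP-SGD can leak as much as its whole trajectory. We borrow from \cite{LIA24} the idea of writing the trajectory into the model. Those examples attack DP-SGD itself, and do not show that the learning problem is hard for other private algorithms.

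\head{Specific samplers and noise mechanisms}
Chua et al.~\cite{Chua24a,Chua24b} and Ertan and van Dijk \cite{EvD26} prove limits on the privacy of DP-SGD under particular batching schemes. Lower bounds for multi-epoch matrix factorization appear in \cite{Kal25}. Each of these results fixes the form of the algorithm.

\head{Resource lower bounds}
The closest work is that of Menart and Nikolov \cite{MN25}, who bound the number of gradient evaluations in private convex optimization. Their nonsmooth bound, which also uses a sequence of hidden vectors, assumes that every minibatch is reported through a private oracle. Their bound for algorithms with only a private output does not exceed about one epoch. Neither bound involves the order of access. Space lower bounds for DP are proved in \cite{DSWZ23} under cryptographic assumptions, and in \cite{ELM26} for user-level continual release. To our knowledge, no earlier result separates sequential from random access for general private training algorithms.

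\head{Technical nuances}
Interactive fingerprinting \cite{SU15} relies on the mechanism publishing each answer before it sees the next question. We remove the interaction by making each question a random function of the earlier answers, as in the Fiat--Shamir transform \cite{FS86}. The new steps are the analysis of secret commitment times and the split between buffered and newly read records. Together they produce the square on the buffer size. The privacy proof for Algorithm~\ref{alg} only nests standard subsampling and composition theorems, and its interest is that the result is optimal.

\head{Summary table}
Table~\ref{tab} lists the consequences of our bounds for one family of problems.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
\textbf{Algorithms}&\textbf{Read order}&\textbf{Buffer}&\textbf{Epochs}\\
\midrule
nonprivate SGD&cyclic&one record&$1$\\
DP-SGD&uniform sampling&one record&at most $\ell$\\
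\midrule
all private algorithms&cyclic&one batch&$\tilde\Theta(\ell^2)$\\
all private algorithms&one secret shuffle&one batch&$\tilde\Theta(\ell^2)$\\
all private algorithms&cyclic&$\beta\le\ell$ batches&$\tilde\Theta(\ell^2/\beta^2)$\\
all private algorithms&$R\ge1$ secret shuffles&$\beta$ batches&$\tilde\Omega(\ell^2/(\beta^2R))$\\
\bottomrule
\end{tabular}
\caption{Epochs needed for the problems of Corollary~\ref{cor}. Tildes hide logarithmic factors.}\label{tab}
\end{table}

\head{Organization}
Section~\ref{sec:main} states the results and their limits. Appendix~\ref{app} proves them.

\section{Access bounds for private training}\label{sec:main}

The problems below have a depth $T$ and a width $d$, both positive integers. We use the following assumptions.
\medskip
\begin{itemize}
\item[(A1)] $0<\eps\le1$, $0<\delta\le\eps^2/(4Td)$, and $\Lambda\ge\log(4kNQTd/\delta)$;
\item[(A2)] $d\ge10^6k\Lambda$;
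\item[(A3)] $N\ge k$, $Q\ge Tk$, and either $H\le k\eps^2$ or $k\eps\le H\le N$.
\end{itemize}
\medskip
The number $\Lambda$ collects all logarithms, and it can be taken to be $O(\log k)$ when the parameters are polynomial in $k$. Assumption (A2) places us in the overparameterized regime. Assumption (A3) is used only for upper bounds. It always allows cyclic traversal, and for $\eps=1$ it allows every $H\le N$. Note that unrestricted access has $H=N\log k$.

All of our bounds are expressed through
\begin{equation}\label{eq:cap}
\cT(b):=\frac1{b^2}\min\Big\{k^2\eps^2,\ (S+b)\sqrt{N(k\eps^2+H)}\Big\},
\qquad \gamma:=10^7\sqrt\Lambda .
\end{equation}
The first result says that about $\cT(b)$ private steps of batch size $b$ are possible, whatever the losses are.

\begin{theorem}\label{thm:sampler}
Assume (A1) and (A3). Let $b$ be a positive integer, let $\sigma\ge\gamma\lambda C/b$, and let $T\le\cT(b)/(100\gamma^8)$. Then there are $w,s,r$ and a schedule for which Algorithm~\ref{alg} has resources $(N,S,H,Q)$ and is $(\eps,\delta)$-DP for arbitrary $\{f_i\}$ and $h$, even if all iterates are released. If $H\le k\eps^2$, the schedule is cyclic.
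\end{theorem}

The main result says that no algorithm does substantially better, even with hidden state.

\begin{theorem}\label{thm:main}
For all $T$ and $d$ there is a family of nonnegative $C^\infty$ losses on $\R^{Td+1}$, with $(2Td)^{O(1)}$-Lipschitz gradients, and for each $k$ a distribution on datasets from this family, with the following properties. Assume (A1)--(A2), and let $h=0$ and $L:=1+\log(Td)$. Probabilities are over the dataset and the algorithm.
\begin{itemize}
\item[(a)] Run $T$ steps of DP-SGD with $X_0=0$, $\lambda=1$, $C=4\sqrt{dL}$, $\sigma=1/(100\sqrt L)$, and any batches of size $b\ge400$ that are independent of the data and the noise. Then $\phi(X_T)=0$ with probability at least $0.99$.
\item[(b)] Suppose an algorithm has resources $(N,S,H,Q)$, its output $X$ is $(\eps,\delta)$-DP on datasets from the family, and $\Pr[\phi(X)\le1/2]\ge1/2$. Then
\begin{equation}\label{eq:lower}
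T\le c\sqrt\Lambda\;\cT(\sqrt d).
\end{equation}
\item[(c)] If (A3) holds and $T\le\cT(\sqrt d)/(c\Lambda^7)$, then Algorithm~\ref{alg} with $b=b_*:=\lceil400\gamma L\sqrt d\rceil$ can be run with resources $(N,S,H,Q)$ so that it is $(\eps,\delta)$-DP and $\Pr[\phi(X_T)=0]\ge0.99$.
\end{itemize}
\end{theorem}

Measuring the resources in epochs and batches gives the form stated in the abstract.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:main}, let $\eps=1$, $\ell:=k/b_*$, and $T=\lfloor\ell^2/(100\gamma^8)\rfloor\ge1$. Say that an algorithm succeeds if $\Pr[\phi(X)\le1/2]\ge1/2$. Then a nonprivate algorithm succeeds in one cyclic pass, and DP-SGD with uniformly sampled batches succeeds privately in at most $\ell$ epochs, both with $S=1$.

Moreover, let $N=Ek$, $S=\beta b_*$, $H\le N$, and $Q\ge Tk$, where $E,\beta\ge1$. Private success is possible if $E\beta^2(1+H/k)\ge\ell^2$, and impossible if $E\beta^2(1+H/k)<\ell^2/(c\Lambda^{15})$.
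\end{corollary}

The last result is a minimax statement in dimension $d$ that refers to no particular family. A \emph{gradient mechanism} receives points $x_1,\dots,x_T\in\R^d$ and answers each with a vector $\hat g_t$. Each point may depend on the earlier answers. The mechanism is \emph{private} if its answers are jointly $(\eps,\delta)$-DP for every querying strategy. It is \emph{accurate} if, for every strategy and every distribution of i.i.d.\ smooth records,
\[
\Ex\|\hat g_t-\bar g(x_t)\|\le C/10\quad\forall t\in[T],
\qquad\text{where }\bar g(x):=\Ex\,\Clip_C(\nabla f_1(x)).
\]

\begin{theorem}\label{thm:minimax}
Assume (A1)--(A2). If a private and accurate gradient mechanism has resources $(N,S,H,Q)$, then \eqref{eq:lower} holds. Conversely, under (A3), such a mechanism exists whenever $T\le\cT(\sqrt d)/(c\Lambda^5)$.
\end{theorem}

We point out three consequences. First, varying $d$ in Corollary~\ref{cor} makes $\ell$ as large as $\sqrt k/\Lambda^{O(1)}$. Cyclic traversal may therefore need about $k$ passes where sampling needs about $\sqrt k$. Second, with a buffer of one batch, matching the $\ell$ epochs of sampled DP-SGD requires $k+H\ge\ell k/\Lambda^{O(1)}$. Up to logarithms, this means a new shuffle in every epoch or a seek for every read. Third, memory is worth more than one might expect. Taking $H=0$, $\ell=k/b$, and $N=Tb=Ek$ in Theorem~\ref{thm:sampler} gives
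\[
\eps^2=\tilde O\Big(\frac E\ell+\frac{Eb^2}{(S+b)^2}\Big)
\]
whenever this is at most one. So a buffer of $\sqrt\ell$ batches, rather than all $\ell$, gives a cyclic scan the privacy of random sampling up to logarithms.

The results also have limits. The lower bound is an oracle bound for a constructed family whose records have exponentially long descriptions, and it does not cover convex losses. The curvature of the family is large, so the run in Theorem~\ref{thm:main}(a) violates the stepsize condition of \cite{KR24}, although part (b) applies to every stepsize. We do not claim tightness when (A2) fails or when $k\eps^2<H<k\eps$. For general losses, our only utility guarantee for the sampler is the constant relative accuracy in Theorem~\ref{thm:minimax}. Finally, the constants and logarithms are not optimized for numerical accounting.

\newpage
\appendix
\section{Derivation of main results}\label{app}

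We first prove a lower bound for a discrete problem on a tree. We then encode that problem in smooth losses, analyze the sampler, and assemble the results of Section~\ref{sec:main}.

\subsection{Tree analysis}\label{app:tree}

Assumptions (A1)--(A2) are in force throughout this subappendix.

A \emph{node} of depth $t\in\{0,\dots,T\}$ is a sequence of $t$ vectors in $\{\pm1\}^d$. A \emph{leaf} $y=(y_1,\dots,y_T)$ is a node of depth $T$, and $y_{<t}$ and $y_{\le t}$ are its prefixes. For every node $v$ of depth less than $T$, draw $\mu(v)$ uniformly from $[-1,1]^d$, independently. Given $\mu$, draw vectors $z_i(v)\in\{\pm1\}^d$ with mean $\mu(v)$, independently over $i\in[k]$, $v$, and coordinates. Record $i$ is the table $z_i=(z_i(v))_v$. Define
\[
\rho(y):=\frac1{Td}\sum_{t=1}^T\langle y_t,\mu(y_{<t})\rangle,\qquad
\rho_i(y):=\frac1{Td}\sum_{t=1}^T\langle y_t,z_i(y_{<t})\rangle,\qquad
\bar\rho:=\frac1k\sum_{i=1}^k\rho_i,
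\]
and the scores
\[
W_{i,t}(y):=\langle y_t,\,z_i(y_{<t})-\mu(y_{<t})\rangle .
\]
For fixed $\mu$ and $y$, the scores are independent and $d$-subgaussian, by Hoeffding's lemma.

A \emph{tree algorithm} has resources $(N,S,H,Q)$ as before, except that a query is a pair $(i,y)$ with $y$ a leaf, and the answer is $(z_i(y_{<t}))_{t\in[T]}$. It outputs a leaf $Y$. It \emph{mentions} a leaf when it queries or outputs it, so there are at most $Q+1$ mentions. The root is \emph{born} at the start of the run. Any other node is born at the first mention of a leaf that extends it, just before any answer to that mention. The \emph{history} consists of the algorithm's coins and the answers received so far.

We use three known facts.
\begin{itemize}
\item[(F1)] If $\pi\sim\mathrm{Beta}(a,a')$, then $\pi-\Ex\pi$ is $\frac1{4(a+a'+1)}$-subgaussian \cite{MA17}.
\item[(F2)] If $\Theta$ takes finitely many values and $G_\theta(z)$ is $v$-subgaussian for each fixed $\theta$, then $\Ex G_\Theta(z)\le\sqrt{2vI(z;\Theta)}$ \cite{RZ16}. Appending a sign to $\Theta$ gives $\Ex|G_\Theta(z)|\le\sqrt{2v(I(z;\Theta)+1)}$.
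\item[(F3)] The output laws of an $(\eps,\delta)$-DP algorithm on two neighboring datasets can be written as $(1-\delta)\pi+\delta\pi_1$ and $(1-\delta)\pi'+\delta\pi_1'$, with $e^{-\eps}\pi'\le\pi\le e^\eps\pi'$ \cite{MV16}. Such a pair satisfies $\KL(\pi\|\pi')\le\eps^2/2$ \cite{BS16}.
\end{itemize}
\medskip

The first lemma is a fingerprinting identity that holds at the birth times.

\begin{lemma}\label{lem:fp}
Let $Y$ be the output of a tree algorithm. Suppose each nonroot node $u$ receives at its birth a set $J(u)\subseteq[k]$ that is determined by the history. Suppose $J(u)$ contains every $i$ for which the entry of $z_i$ at the parent of $u$ has been revealed by then. Then:
\begin{itemize}
\item[(a)] $\Ex\big|2Td\,\rho(Y)-\sum_{t}\sum_{i\in J(Y_{\le t})}W_{i,t}(Y)\big|\le T\sqrt{2d(k+2)\Lambda}$;
\item[(b)] $\Ex\|\mu(Y_{<t})\|_1\ge d/2-\sqrt{d\Lambda/2}$ for every $t\in[T]$.
\end{itemize}
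\end{lemma}

\begin{proof}
Once the coins are fixed, a given history occurs exactly when certain entries $z_i(v)$ take certain values. Conditioning on the history is therefore the same as conditioning the prior on those entries.

(a) Fix $q\le Q+1$ and $t\in[T]$. If the $q$th mention gives birth to a node $u=(v,y_t)$ of depth $t$, set
\[
\Gamma_{q,t}:=\Big\langle y_t,\ 2\mu(v)-\sum_{i\in J(u)}\big(z_i(v)-\mu(v)\big)\Big\rangle .
\]
Otherwise set $\Gamma_{q,t}:=0$. We claim that $\Gamma_{q,t}$ is $d(k+2)$-subgaussian.

Condition on the history at that birth, which fixes $u$ and $J=J(u)$. Let $A\subseteq J$ be the set of records whose entry at $v$ is known. The $d$ coordinates are conditionally independent. Consider one of them, and drop it and $v$ from the notation. Then $\pi=(1+\mu)/2$ has a Beta law whose parameters sum to $|A|+2$, and $\mu$ has mean $\sum_{i\in A}z_i/(|A|+2)$. Hence
\[
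2\mu-\sum_{i\in A}(z_i-\mu)=2(|A|+2)(\pi-\Ex\pi),
\]
which is $(|A|+2)$-subgaussian by (F1). Given $\mu$ as well, $\sum_{i\in J\setminus A}(z_i-\mu)$ is $|J\setminus A|$-subgaussian. So each coordinate contributes a $(k+2)$-subgaussian term, and the claim follows.

The maximal inequality for subgaussian variables, which needs no independence, now gives
\[
\Ex\max_q|\Gamma_{q,t}|\le\sqrt{2d(k+2)\log(2Q+2)}\le\sqrt{2d(k+2)\Lambda}.
\]
Each $Y_{\le t}$ is born at some mention $q_t$, and the quantity inside the absolute value in (a) equals $\sum_t\Gamma_{q_t,t}$.

(b) At the birth of $v$, no entry at $v$ is known, so $\mu(v)$ has its prior law. Thus $d/2-\|\mu(v)\|_1$ is $(d/4)$-subgaussian. Apply the same maximal inequality over the mentions.
\end{proof}

The second lemma is the standard information bound for DP. We include a proof to make the dependence on $\delta$ explicit.

\begin{lemma}\label{lem:info}
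If $Y$ is $(\eps,\delta)$-DP, then $I(z;Y)\le k\eps^2$ conditionally on any value of $\mu$.
\end{lemma}

\begin{proof}
Given $\mu$ the records are independent, so $I(z;Y)\le\sum_iI(z_i;Y\mid z_{-i})$. Fix $z_{-i}$. Let $\nu'$ be the law of $Y$ for one fixed value of $z_i$, and let $U$ be uniform on the $2^{Td}$ leaves. If $\nu$ is the law of $Y$ for any value of $z_i$, then (F3) and the joint convexity of $\KL$ give
\[
\KL\Big(\nu\,\Big\|\,\frac{\nu'+\delta U}{1+\delta}\Big)
\le\delta+\KL\big((1-\delta)\pi+\delta\pi_1\,\big\|\,(1-\delta)\pi'+\delta U\big)
\le\delta+\frac{\eps^2}2+\delta Td\le\eps^2 .
\]
Mutual information is at most the average divergence to any fixed law. So each of the $k$ terms is at most $\eps^2$.
\end{proof}

We can now prove the central estimate.

\begin{proposition}\label{prop:tree}
Let $Y$ be the output of an $(\eps,\delta)$-DP tree algorithm. If $\Ex|\rho(Y)|\ge1/16$ or $\Ex|\bar\rho(Y)|\ge1/16$, then \eqref{eq:lower} holds.
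\end{proposition}

\begin{proof}
\emph{Step 1: all records.} Lemma~\ref{lem:info} and (F2), applied given $\mu$, yield
\begin{equation}\label{eq:all}
\Ex\Big|\sum_{i,t}W_{i,t}(Y)\Big|\le\sqrt{2kTd(k\eps^2+1)} .
\end{equation}
Dividing by $kTd$ shows that $\Ex|\bar\rho(Y)-\rho(Y)|\le2/\sqrt d$. Under either hypothesis, therefore, $2\Ex|\rho(Y)|\ge1/8-4/\sqrt d$. By (A1)--(A2),
\[
4/\sqrt d+\sqrt{2(k+2)\Lambda/d}+8k\delta\le1/40 .
\]
Hence every choice of sets allowed in Lemma~\ref{lem:fp} satisfies
\begin{equation}\label{eq:need}
\Ex\Big|\sum_t\sum_{i\in J(Y_{\le t})}W_{i,t}(Y)\Big|\ge\Big(\frac1{10}+8k\delta\Big)Td .
\end{equation}
Taking $J\equiv[k]$ and comparing with \eqref{eq:all} gives $Td\le200k(k\eps^2+1)$. Since $d>400k$, this forces $k\eps^2\ge1$. Using (A2) once more, we obtain
\begin{equation}\label{eq:first}
Td\le400k^2\eps^2,\qquad 1+T\log(N+1)\le2k\eps^2 .
\end{equation}

\emph{Step 2: accessible records.} Let $D:=\lceil800S^2\Lambda/d\rceil$, and for $t\in[T]$ let $t^-:=D\lfloor(t-1)/D\rfloor$. Stages with the same value of $t^-$ form a \emph{group}. For a born node $u$ of depth $t$, let $O(u)$ be the buffer at the birth of its ancestor of depth $t^-$. Let $P(u)$ be the set of records read between that moment and the birth of $u$.

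An entry at the parent of $u$ can be revealed only after the parent is born, and hence only after that ancestor is born. It can also be revealed only for a record in the buffer. So $J(u):=O(u)\cup P(u)$ is allowed in Lemma~\ref{lem:fp}. With $O_t=O(Y_{\le t})$ and $P_t=P(Y_{\le t})$, the sum in \eqref{eq:need} is $\Sigma_{\rm old}+\Sigma_{\rm new}$, where
\[
\Sigma_{\rm old}:=\sum_t\sum_{i\in O_t\setminus P_t}W_{i,t}(Y),\qquad
\Sigma_{\rm new}:=\sum_t\sum_{i\in P_t}W_{i,t}(Y).
\]

\emph{Step 3: buffered records.} Call record $i$ \emph{exposed} if
\[
\Big|\sum_{j=t^-+1}^{t}W_{i,j}(Y)\Big|>\sqrt{2dD\Lambda}\quad\text{for some }t\in[T].
\]
Let $Y'$ be the output when $z_i$ is replaced by an independent copy, given $\mu$. Then $Y'$ is independent of $z_i$ given $\mu$, so the same event with $Y'$ in place of $Y$ has probability at most $2Te^{-\Lambda}\le\delta$. Now condition on $\mu$, $z$, and the copy, and apply privacy to the set of leaves that expose $i$. It follows that $i$ is exposed with probability at most $e^\eps\delta+\delta\le4\delta$.

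Within a group, $O_t$ is constant and $P_t$ is increasing. So each record contributes to $\Sigma_{\rm old}$ over an initial segment of the group. The first group has $O_t=\emptyset$, and there are at most $T/D$ other groups, each with $|O_t|\le S$. An exposed record contributes at most $2Td$ in total. Therefore
\[
\Ex|\Sigma_{\rm old}|\le\frac TD\,S\sqrt{2dD\Lambda}+8k\delta Td\le\Big(\frac1{20}+8k\delta\Big)Td .
\]
With \eqref{eq:need}, this gives $\Ex|\Sigma_{\rm new}|\ge Td/20$.

\emph{Step 4: newly read records.} The tuple $P=(P_1,\dots,P_T)$ is determined by a member of $\Pi$ and by the number of reads made before each of $T$ births. So it takes at most $e^H(N+1)^T$ values. By Lemma~\ref{lem:info} and \eqref{eq:first}, given $\mu$,
\[
I(z;Y,P)+1\le3k\eps^2+H .
\]
Each read is counted in at most $D$ of the sets $P_t$, so $\sum_t|P_t|\le DN$. For every fixed possible value of $(Y,P)$, the sum defining $\Sigma_{\rm new}$ is thus $dDN$-subgaussian. By (F2),
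\[
\frac{Td}{20}\le\sqrt{2dDN(3k\eps^2+H)}\le\sqrt{2(d+800S^2\Lambda)N(3k\eps^2+H)} .
\]
This and the first inequality in \eqref{eq:first} prove \eqref{eq:lower}.
\end{proof}

\subsection{Loss analysis}\label{app:loss}

This subappendix constructs the family in Theorem~\ref{thm:main} and proves parts (a) and (b).

Write $x=(x_0,x_1,\dots,x_T)$, with a clock $x_0\in\R$ and blocks $x_u\in\R^d$. Let $y(x)$ be the leaf $(\sign x_1,\dots,\sign x_T)$. For a record $z_i$, define
\begin{align*}
F_{i,t}(x)&:=1+10T^2d+\frac{(x_0-t)^2}2-\sum_{1\le u<t}\frac{\|x_u\|_1}{\sqrt{t-u}}
-\langle z_i(y(x)_{<t}),x_t\rangle+\sum_{u=t}^T\frac{\|x_u\|^2}{2(u-t+1)}
\end{align*}
for $t\in[T]$, and $F_{i,T+1}(x):=\max\{0,\,1-4\rho_i(y(x))\}$.

Fix a smooth $\chi:\R\to[0,1]$ that equals one on $[-1/3,1/3]$ and has compact support in $(-1/2,1/2)$. Let $\sigma=1/(100\sqrt L)$ and $\tau:=\sigma/(200Td)$. For $t\in[T+1]$, set
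\[
\omega_t(x):=\chi(x_0-t+1)\prod_{1\le u<t}\ \prod_{j\in[d]}\Big[1-\chi\Big(\frac{x_{u,j}}\tau\Big)\Big]
\prod_{u\in[T]}\ \prod_{j\in[d]}\chi\Big(\frac{x_{u,j}}{20T}\Big).
\]
The loss of record $i$ is
\[
f_i(x):=1+\sum_{t=1}^{T+1}\omega_t(x)\big(F_{i,t}(x)-1\big).
\]
It depends only on $z_i$. Datasets are drawn as in Appendix~\ref{app:tree}.

\begin{lemma}\label{lem:loss}
The losses have the following properties:
\begin{itemize}
\item[(a)] $f_i$ is nonnegative and $C^\infty$, and $\|\nabla^2f_i\|\le(2Td)^{O(1)}$;
\item[(b)] the tree query $(i,y(x))$ determines $f_i$ near $x$;
\item[(c)] if $\phi(x)\le1/2$, then $\bar\rho(y(x))\ge1/8$.
\end{itemize}
\end{lemma}

\begin{proof}
The weights $\omega_t$ take values in $[0,1]$ and have disjoint compact supports. On the support of $\omega_t$, every coordinate of the blocks $u<t$ has magnitude at least $\tau/3$, so $y(x)_{<t}$ is locally constant there. This proves smoothness and (b).

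On that support all block coordinates are at most $10T$ in magnitude. Hence $F_{i,t}\ge1$ there for $t\le T$, which gives $f_i\ge0$. Also, $F_{i,t}$ and its first two derivatives are polynomially bounded there. The weight $\omega_t$ is a product of at most $2Td+1$ factors in $[0,1]$ whose first two derivatives are $O(\tau^{-2})$. This completes (a).

For (c), note that $\phi(x)<1$ requires $\omega_{T+1}(x)>0$. In that case $\phi(x)$ is a convex combination of $1$ and $\frac1k\sum_iF_{i,T+1}(x)$. The latter must then be at most $1/2$, and it is at least $1-4\bar\rho(y(x))$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}(a)--(b)}

\begin{proof}
(a) Condition on the batches, and split each noise vector as $\xi_t=(\xi_{t,0},\dots,\xi_{t,T})$. We first write down the trajectory that DP-SGD is meant to follow. Let $\hat X_0=0$. For $t\in[T]$, let $\hat X_{t,0}:=t+\xi_{t,0}$ and
\[
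\hat X_{t,u}:=\begin{cases}
(u-t)\sum_{j=1}^t\xi_{j,u}/(u-j),&t<u,\\[2pt]
\frac1b\sum_{i\in B_u}z_i(Y_{<u})+\xi_{u,u},&t=u,\\[2pt]
\hat X_{u,u}+\sum_{j=u+1}^t\big(Y_u/\sqrt{j-u}+\xi_{j,u}\big),&t>u,
\end{cases}
\qquad Y_u:=\sign\hat X_{u,u}.
\]
For $t<u$, each coordinate of $\hat X_{t,u}$ is a centered Gaussian of variance at most $2(u-t)\sigma^2$.

Let $\mathcal E$ be the event that two conditions hold. The first is that every coordinate of $\xi_{t,0}$, of $\xi_{t,t}$, of $\hat X_{t,u}$ for $t<u$, and of $\sum_{j=u+1}^t\xi_{j,u}$ for $t>u$ lies within $1/(4\sigma)$ standard deviations of zero. The second is that every coordinate of every $\hat X_{u,u}$ has magnitude at least $\tau$. The Gaussian tail and density bounds give
\[
\Pr[\mathcal E^c]\le2T(Td+1)e^{-1/(32\sigma^2)}+Td\,\tau/\sigma\le0.006 .
\]

Assume $\mathcal E$. Then $|\hat X_{t,0}-t|\le1/4$, and all block coordinates have magnitude at most $4\sqrt T$. For $t>u$ and each coordinate $j$,
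\[
Y_{u,j}\,(\hat X_{t,u})_j\ge\sum_{a=1}^{t-u}a^{-1/2}-\tfrac14\sqrt{t-u}\ge\tfrac34 ,
\]
so a block keeps its signs once it is written. It follows that $\omega_t=1$ and $f_i=F_{i,t}$ near $\hat X_{t-1}$, for every $t\in[T+1]$. For $t\le T$, bounding the four nonconstant terms of $F_{i,t}$ separately gives
\[
\|\nabla f_i(\hat X_{t-1})\|\le\frac54+\Big(\sum_{u<t}\frac d{t-u}\Big)^{1/2}+\sqrt d
+\Big(\sum_{u\ge t}\frac d{8(u-t+1)}\Big)^{1/2}\le4\sqrt{dL}.
\]
Thus no gradient is clipped. Substitution shows that
\[
\hat X_t=\hat X_{t-1}-\frac1b\sum_{i\in B_t}\nabla F_{i,t}(\hat X_{t-1})+\xi_t .
\]
By induction $X_t=\hat X_t$ on $\mathcal E$, and so $f_i(X_T)=\max\{0,1-4\rho_i(Y)\}$.

It remains to bound $\rho_i(Y)$, which we do without conditioning on $\mathcal E$. The node $Y_{<t}$ is determined by earlier noise and by variables at smaller depths. So, for fixed $i$, the $Td$ signs $Y_{t,j}\,z_{i,j}(Y_{<t})$ are independent. Each $Y_{t,j}$ is nondecreasing in $z_{i,j}(Y_{<t})$, so the two are nonnegatively correlated given the node and its mean. Using $\mu\sign(a)\ge|\mu|-2|a-\mu|$, we get
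\[
\Ex[Y_{t,j}\,z_{i,j}(Y_{<t})]\ge\Ex[Y_{t,j}\,\mu_j(Y_{<t})]\ge\frac12-2\Big(\frac1{\sqrt b}+\sigma\Big)\ge\frac38 .
\]
By Hoeffding's inequality and (A2), $\Pr[\min_i\rho_i(Y)<1/4]\le ke^{-Td/128}\le0.001$. Hence $\phi(X_T)=0$ with probability at least $0.99$.

(b) By Lemma~\ref{lem:loss}(b), a tree algorithm with the same resources can simulate the given algorithm and output $Y=y(X)$. This output is $(\eps,\delta)$-DP. By Lemma~\ref{lem:loss}(c), $\Ex|\bar\rho(Y)|\ge1/16$. Now apply Proposition~\ref{prop:tree}.
\end{proof}

\subsection{Sampler analysis}\label{app:sampler}

Let $\eta:=10^{-5}$ and $\delta_0:=\eta\delta/(2T)^3$. Under (A1) we have $\log(1/\delta_0)\le15\Lambda$, and therefore
\[
\gamma\ge8\sqrt{\log(1/\delta_0)}/\eta,\qquad\gamma^2\ge\log k .
\]
The following lemma is applied once at each level of the sampler.

\begin{lemma}\label{lem:repeat}
Let $\mathcal M$ act on an unordered collection of $n_1$ records, and suppose it is $(1,\delta')$-DP for every auxiliary input. Let $\zeta\in(0,1]$ and $n_2\ge\gamma n_1\sqrt j/\zeta$. Then $j$ adaptive runs of $\mathcal M$ on independent uniform $n_1$-subsets of $n_2$ records are jointly $(\eta\zeta,\,j\delta'+\delta_0)$-DP.
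\end{lemma}

\begin{proof}
By amplification for sampling without replacement \cite{BBG18}, each run is $(\eps_1,\delta')$-DP, where
\[
\eps_1=\log\Big(1+\frac{(e-1)n_1}{n_2}\Big)\le\frac{2n_1}{n_2}\le\frac{\eta\zeta}{4\sqrt{j\log(1/\delta_0)}} .
\]
By advanced composition \cite[Theorem 3.20]{DR14}, the runs are jointly $(\eps_2,j\delta'+\delta_0)$-DP, where $\eps_2=\eps_1\sqrt{2j\log(1/\delta_0)}+j\eps_1(e^{\eps_1}-1)\le\eta\zeta$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:sampler}}

\begin{proof}
\emph{Parameters.} If $H\le k\eps^2$, use the cyclic schedule and set $V:=k$. Otherwise use the random schedule and set $V:=H$. Choose integers $s$ and $K$ that maximize $a:=s\sqrt K$ subject to
\[
b\le s\le\max\{b,S\},\qquad1\le K\le N/V,\qquad a\le k\eps/(2\gamma^3).
\]
The pair $(b,1)$ is feasible, because $100\gamma^8\le\cT(b)\le k^2\eps^2/b^2$. Raising $s$ or $K$ by one at most doubles $a$, so
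\begin{equation}\label{eq:a}
a\ge\tfrac14\min\big\{k\eps/\gamma^3,\ (S+b)\sqrt{N/V}\big\}.
\end{equation}
Set $r:=\max\{1,\lfloor s^2/(\gamma b)^2\rfloor\}$. Each window then supplies $Kr\ge a^2/(2\gamma^2b^2)$ steps.

For the cyclic schedule, set $w:=\lceil\gamma a/\eps\rceil\le k$. Then $p=\lfloor k/w\rfloor\ge k\eps/(4\gamma a)$, and \eqref{eq:a} gives
\[
pKr\ge\frac{k\eps a}{8\gamma^3b^2}\ge\frac{\min\{k^2\eps^2,(S+b)\sqrt{Nk\eps^2}\}}{32\gamma^6b^2}.
\]
For the random schedule, set $w:=\lceil\gamma a\rceil\le k\eps/\gamma^2$ and
\[
p:=\Big\lfloor\min\Big\{\frac H{\gamma^2w},\ \frac{k^2\eps^2}{\gamma^2w^2}\Big\}\Big\rfloor .
\]
Since $H\ge k\eps$, we have $p\ge1$, and \eqref{eq:a} gives
\[
pKr\ge\frac1{16b^2}\min\Big\{\frac{Ha}{\gamma^5},\frac{k^2\eps^2}{\gamma^6}\Big\}
\ge\frac{\min\{k^2\eps^2,(S+b)\sqrt{NH}\}}{64\gamma^8b^2}.
\]
In both cases $pKr\ge\cT(b)/(100\gamma^8)\ge T$, so the schedule is long enough.

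\emph{Resources.} The algorithm makes $Tb\le Q$ queries. If $s\le S$, the load fits in the buffer. Otherwise $s=b$ and $r=1$, and the batch gradient is accumulated one record at a time during the scan. The cyclic schedule makes at most $Kk\le N$ reads in a single fixed order. The random schedule makes at most $pwK\le HK\le N$ reads in one of at most $k^{pw}\le e^H$ orders.

\emph{Privacy.} We show that the whole sequence $(\lambda g_t-\xi_t)_t$ is private, for any rule that chooses the query points from its earlier terms. The iterates are a function of this sequence. The run stops after $T$ steps, so each repetition count below may be capped at $T$.

One step has sensitivity $2\lambda C/b$, and $\sigma$ exceeds this by a factor greater than $\sqrt{2\log(1.25/\delta_0)}/\eta$. So one step is $(\eta,\delta_0)$-DP in its batch \cite[Theorem A.1]{DR14}. The $r$ steps on one load are $(\eta,2T\delta_0)$-DP in that load. This is immediate if $r=1$, and otherwise it follows from Lemma~\ref{lem:repeat}, since $s\ge\gamma b\sqrt r$.

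In the cyclic schedule, a record belongs to at most one window, and the steps on other windows do not use it. Since $w\ge\gamma s\sqrt K/\eps$, Lemma~\ref{lem:repeat} shows that the run is $(\eta\eps,(2T)^2\delta_0)$-DP.

In the random schedule, $w\ge\gamma s\sqrt K$, so the $K$ visits to one window are $(\eta,(2T)^2\delta_0)$-DP in that window. Since $k\ge\gamma w\sqrt p/\eps$, a further application of Lemma~\ref{lem:repeat} shows that the run is $(\eta\eps,(2T)^3\delta_0)$-DP.

In both cases the run is $(\eta\eps,\eta\delta)$-DP, which is stronger than claimed.
\end{proof}

\subsection{Matching bounds}

The remaining statements follow by combining the three analyses.

\subsubsection{Proof of Theorem~\ref{thm:main}(c) and Corollary~\ref{cor}}

\begin{proof}
With the parameters of Theorem~\ref{thm:main}(a), we have $\sigma\ge\gamma\lambda C/b_*$. Also $d\le b_*^2\le c\Lambda^3d$, so $\cT(b_*)\ge\cT(\sqrt d)/(c\Lambda^3)$. Since $\gamma^8=c\Lambda^4$, Theorem~\ref{thm:sampler} and part (a) give part (c).

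We turn to the corollary. We have $T\le\ell^2\le k^2/d\le k/400$, so part (a) with consecutive batches of size $400$ needs only one pass. Uniformly sampled batches of size $b_*$ use $Tb_*\le\ell k$ reads. They give a private run by Lemma~\ref{lem:repeat}, since $k\ge\gamma b_*\sqrt T$. Both runs can process one record at a time.

Let $\Psi:=E\beta^2(1+H/k)$, so that $S\sqrt{N(k+H)}=b_*k\sqrt\Psi$. If $\Psi\ge\ell^2$, then $\cT(b_*)=\ell^2$, and Theorem~\ref{thm:sampler} and part (a) give private success. Conversely, suppose a private algorithm succeeds. Since $\sqrt d\le S$, part (b) gives
\[
\frac{k^2}{c\Lambda^7}\le Td\le c\sqrt\Lambda\,b_*k\sqrt\Psi ,
\]
that is, $\Psi\ge\ell^2/(c\Lambda^{15})$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
\emph{Lower bound.} By scaling, assume $C=\sqrt d$. Assign to the nodes $v$ of depth less than $T$ points $o_v\in\R^d$ at mutual distance at least two, and let
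\[
f_i(x):=\sum_v\chi(\|x-o_v\|^2)\,\langle z_i(v),x-o_v\rangle .
\]
The summands have disjoint supports, so one tree query answers any query to $f_i$. Given $\mu$, the records are i.i.d.\ and $\bar g(o_v)=\mu(v)$.

Ask the mechanism for the gradient at $x_t=o_{Y_{<t}}$, and set $Y_t:=\sign\hat g_t$. This defines a private tree algorithm. Accuracy gives $\Ex\|\hat g_t-\mu(Y_{<t})\|_1\le d/10$. By Lemma~\ref{lem:fp}(b),
\[
\Ex\langle Y_t,\mu(Y_{<t})\rangle\ge\Ex\|\mu(Y_{<t})\|_1-2\,\Ex\|\hat g_t-\mu(Y_{<t})\|_1
\ge\frac d2-\sqrt{\frac{d\Lambda}2}-\frac d5\ge\frac d4 .
\]
So $\Ex\rho(Y)\ge1/4$, and Proposition~\ref{prop:tree} gives \eqref{eq:lower}.

\emph{Upper bound.} Use the sampler of Theorem~\ref{thm:sampler} with $b=\lceil20\gamma\sqrt d\rceil$. This is allowed because $\cT(b)\ge\cT(\sqrt d)/(c\Lambda)$. Answer with the clipped batch mean $g_t$ at $x_t$, plus Gaussian noise of standard deviation $\gamma C/b$ per coordinate. The proof of that theorem gives privacy. The noise has expected norm at most $C/20$, so it suffices to show that $\Ex\|g_t-\bar g(x_t)\|^2\le C^2/400$.

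Condition on the window, the load, and the batch used at step $t$. The records remain i.i.d. The earlier steps fall into at most three segments. In the random schedule these are the earlier windows, the earlier loads of the current window, and the earlier batches of the current load. In the cyclic schedule they are the earlier loads and the earlier batches of the current load. Within each segment the sampled subsets are still independent and uniform in their enclosing sets. So the proof of Theorem~\ref{thm:sampler} shows that each segment is $(\eta,\eta)$-DP. Hence $x_t$ is conditionally $(3\eta,3\eta)$-DP, and changing one record moves its law by at most $6\eta$ in total variation.

Let $e_i(x):=\Clip_C(\nabla f_i(x))-\bar g(x)$, so that $\|e_i\|\le2C$. Take $i\ne j$ in the batch, and let $x_t'$ be the query point when $f_i$ is replaced by an independent copy. Then $f_i$ is independent of $(x_t',f_j)$, so $\Ex\langle e_i(x_t'),e_j(x_t')\rangle=0$. It follows that $\Ex\langle e_i(x_t),e_j(x_t)\rangle\le8C^2\cdot6\eta$. Expanding the square,
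\[
\Ex\|g_t-\bar g(x_t)\|^2\le\frac{4C^2}b+48\eta C^2\le\frac{C^2}{400}. \qedhere
\]
\end{proof}

\end{document}
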